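\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}

\title{The $3n-2$ threshold for global convergence of gradient descent\\ in phase retrieval of almost every signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noiseless intensity measurements gradient descent needs to recover a signal in $\CC^n$, with small steps and from almost every initial point, when the measurement vectors can be chosen. To recover almost every signal the minimum is exactly $3n-2$, although $2n$ measurements suffice for uniqueness. With fewer than $3n-2$, every choice of vectors and every continuous loss vanishing exactly at a perfect fit has spurious local minima for an open set of signals. To recover all but an arbitrarily small fraction of signals the minimum is $2n$. To recover every signal, $4n-4$ explicit vectors suffice, which is optimal when $n-1$ is a power of two.
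\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $z\in\CC^n$, up to a global phase, given the intensities
\[
y_i=|a_i^*z|^2,\qquad i=1,\dots,m.
\]
It is a basic inverse problem of optical imaging \cite{Shechtman} and of pure state tomography \cite{HMW}, where the experimenter often has some control over the vectors $a_i\in\CC^n$. The simplest way to attack it is to run gradient descent on the squared misfit from a random point.

The number of measurements needed for uniqueness is known almost exactly. The minimum that determines almost every signal is $2n$ \cite{Finkelstein,BCE,Xu}. The minimum that determines every signal is at most $4n-4$ \cite{BH,CEHV} and at least $4n-O(\log n)$ \cite{HMW}. For gradient descent much less is known. With $O(n\log n)$ Gaussian vectors and a fixed signal, the squared misfit has no spurious local minima with high probability \cite{SQW,CHLW,McRae}. Fougereux, Josz and Li \cite{FJL} gave a deterministic condition on the fourth moment tensor of the $a_i$ under which gradient descent recovers every signal from almost every initial point. Their condition needs order $n^2$ vectors. They observed success with about $10n$ vectors in experiments, and compared this number with the count for uniqueness. This raises a question: what is the least number of vectors for which their conclusion can hold, and is it larger than what uniqueness requires?

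The answer depends on how many exceptional signals are tolerated. Our main result is that the minimum for almost every signal is exactly $3n-2$. Global convergence therefore costs $n-2$ more measurements than uniqueness. The lower bound holds for arbitrary vectors, and changing the loss does not help. It comes from a geometric fact: if fewer than $3n-2$ intensities determine almost every signal, then some set of signals with equal intensities is disconnected.

Two further results show that this gap is specific to almost every signal. If an arbitrarily small positive fraction of signals may fail, the minimum drops to $2n$. If no signal may fail, $4n-4$ explicit vectors suffice, which is within $O(\log n)$ of the minimum for uniqueness. As in \cite{FJL}, all convergence statements concern sufficiently small step sizes and come without a rate.

\section{Problem formulation and related work}

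\textbf{Notation.} Unless stated otherwise, $n\ge2$. We write $\ii$ for the imaginary unit, $\TT$ for the unit circle, $\RR_+=[0,\infty)$, $[m]=\{1,\dots,m\}$, and $e_1,\dots,e_n$ for the standard basis. Gradients, Hessians and Lebesgue measure refer to $\CC^n\cong\RR^{2n}$ with the inner product $\langle u,v\rangle=\re u^*v$. A \emph{design} is a list of vectors $a_1,\dots,a_m\in\CC^n$, chosen without knowledge of the signal.

\subsection{Problem formulation}

For a Hermitian matrix $M$ let $\cA(M)=(a_i^*Ma_i)_{i\in[m]}$, and let $\Phi(x)=\cA(xx^*)$. The nonempty sets $\Phi^{-1}(y)$ are the \emph{fibers} of the design. Given $y\in\RR^m$, the objective and the algorithm are
\[
f(x)=\|\Phi(x)-y\|^2,\qquad x^{k+1}=x^k-\alpha_k\nabla f(x^k).
\]
We write $f_z$ for $f$ when $y=\Phi(z)$. With $R=\sum_i(\Phi(x)-y)_i\,a_ia_i^*$, we have
\begin{equation}\label{eq:der}
\nabla f(x)=4Rx,\qquad \nabla^2f(x)[w,w]=2\|\cA(xw^*+wx^*)\|^2+4w^*Rw.
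\end{equation}

A point is \emph{second-order critical} if the gradient vanishes and the Hessian is positive semidefinite there. We call $f_z$ \emph{benign} if all its second-order critical points lie in $\TT z$. A local minimizer is \emph{spurious} if it lies outside $\TT z$.

Following \cite{FJL}, we say that gradient descent \emph{recovers} $z$ if, for almost every $x^0$, there is $\bar\alpha>0$ such that the iterates for $f_z$ converge to a point of $\TT z$ whenever $0<\alpha_k\le\bar\alpha$ and $\sum_k\alpha_k=\infty$.

\subsection{Related work}

Table~\ref{tab} lists landscape guarantees for $f_z$. For random designs, $O(n)$ measurements with an unspecified constant are known to suffice if $x$ is replaced by a matrix with $O(\log n)$ columns \cite{McRae}. An overparametrized result for coded diffraction patterns appears in \cite{CJWX}. Among explicit designs, Kech \cite{Kech} recovers every signal from $5n-6$ intensities by semidefinite programming.

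\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Work & Vectors & Signals & Number of vectors\\
\midrule
Sun, Qu, Wright \cite{SQW} & Gaussian & one, with high probability & $O(n\log^3n)$\\
McRae \cite{McRae}; real case \cite{CHLW} & Gaussian & one, with high probability & $O(n\log n)$\\
Fougereux, Josz, Li \cite{FJL} & tensor condition & all & $\Omega(n^2)$\\
Theorem~\ref{thm:ae} & explicit & almost all & $3n-2$, optimal\\
Theorem~\ref{thm:most} & designed & a fraction $1-\varepsilon$ & $2n$, optimal\\
Theorem~\ref{thm:all} & explicit & all & $4n-4$\\
\bottomrule
\end{tabular}
\caption{Conditions under which $f_z$ is benign.}\label{tab}
\end{table}

The entry $\Omega(n^2)$ is easy to check. With tolerance at most $1$, the condition of \cite{FJL} implies $2\le\sum_i\langle b_i,u\rangle^4\le4$ for all unit $u\in\RR^{2n}$, where the $b_i$ are rescaled copies of the $a_i$. The upper bound gives $\|b_i\|^4\le4$. Averaging the lower bound over $u$ gives $\sum_i\|b_i\|^4\ge\frac83n(n+1)$. Hence $m\ge\frac23n(n+1)$.

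The closest precursor of our lower bound is due to Finkelstein \cite{Finkelstein}. He showed that $3n-3$ vectors never determine every signal, by finding two signals $u\pm v$ with equal intensities. A related count holds for affine phase retrieval \cite{GSWX}. We start from the same pairs, but failure of uniqueness is not enough for our purpose. The design of Theorem~\ref{thm:ae}(a) is not injective for $n\ge3$, and yet it is benign for almost every signal. What must be shown is that some ambiguity is disconnected. This uses the fact that the measurements have rank one: the quadratic map $x\mapsto\bar x_1x$ of \cite{KE} has only $2n-1$ real coordinates, determines almost every signal, and has connected fibers.

\section{Main results}

Let $\omega=e^{2\pi\ii/3}$ and consider the $3n-2$ vectors
\begin{equation}\label{eq:star}
(9n-9)^{1/4}e_1,\qquad e_1+\omega^ke_j\quad(2\le j\le n,\ k=0,1,2).
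\end{equation}
Up to the weight on $e_1$, this is classical three-step interferometry, also used in \cite{ABFM}.

\begin{theorem}[Almost every signal]\label{thm:ae}
The smallest size of a design for which gradient descent recovers almost every $z\in\CC^n$ is $3n-2$. More precisely:
\begin{enumerate}
\item[(a)] For the design \eqref{eq:star}, $f_z$ is benign whenever $z_1\neq0$.
\item[(b)] Take any design with $m\le3n-3$, and any continuous $\ell:\RR_+^m\times\RR_+^m\to\RR_+$ such that $\ell(y',y)=0$ if and only if $y'=y$. Then $x\mapsto\ell(\Phi(x),\Phi(z))$ has a spurious local minimizer for every $z$ in a nonempty open set.
\end{enumerate}
\end{theorem}

Part (b) covers the intensity loss, the amplitude loss and their $\ell_1$ versions. The idea is that connected fibers force certain subsets of the measurements to be infinitesimally rigid, and that rigidity can be counted. The next theorem shows that the open set in (b) can be made small.

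\begin{theorem}[Most signals]\label{thm:most}
For every $\eta\in(0,1)$ there is a design of $2n$ vectors such that $f_z$ is benign, and gradient descent recovers $z$, whenever $|z_1|\ge\eta\|z\|$. These signals fill a fraction $(1-\eta^2)^{n-1}$ of the unit sphere. For any design with $m\le2n-1$, the recovered signals form a null set.
\end{theorem}

The design is built one dimension at a time. The last assertion is a consequence of Xu's theorem \cite{Xu}.

To treat every signal, fix $0<q\le1/100$ and take the $4n-4$ vectors $e_1$, $e_n$ and
\begin{equation}\label{eq:window}
(a_{l,\sigma})_j=2^{-1/4}\,q^{(2j-l)^2/2}\,e^{\ii\sigma\pi\operatorname{sgn}(2j-l)/8},\qquad 3\le l\le2n-1,\quad\sigma=\pm1,
\end{equation}
where $\operatorname{sgn}0=0$. Each $a_{l,\sigma}$ is a Gaussian window centered at $l/2$, with a phase step at its center.

\begin{theorem}[Every signal]\label{thm:all}
For this design, $f_z$ is benign and gradient descent recovers $z$ for every $z\in\CC^n$. Moreover, for arbitrary data $y\in\RR^{4n-4}$, every second-order critical point $x$ of $f$ satisfies
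\begin{equation}\label{eq:approx}
\|\Phi(x)-y\|\le\frac{1+38q}{1-38q}\,\min_{z\in\CC^n}\|\Phi(z)-y\|.
\end{equation}
\end{theorem}

A design that recovers every signal must determine every signal up to phase. This requires $m\ge4n-3-2s$, where $s$ is the number of ones in the binary expansion of $n-1$ \cite{HMW}. It requires $m\ge4n-4$ when $n-1$ is a power of two \cite{CEHV}. So Theorem~\ref{thm:all} is optimal for those $n$, and within $2\log_2n$ of optimal for all $n$.

Section~\ref{sec:gd} reduces recovery to properties of the landscape. Section~\ref{sec:lower} gives the lower bound, and Sections~\ref{sec:upper} and~\ref{sec:all} analyze the three designs. The propositions are proved in the appendix.

\subsection{From the landscape to gradient descent}\label{sec:gd}

\begin{proposition}\label{prop:gd}
If $f_z$ is benign, then gradient descent recovers $z$. If gradient descent recovers $z$, then $f_z$ has no spurious local minimizer.
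\end{proposition}

The proof, in Appendix~\ref{app:gd}, combines standard arguments from \cite{AMA,Lee,Josz}. It follows that parts (a) and (b) imply the first sentence of Theorem~\ref{thm:ae}.

\subsection{Disconnected fibers}\label{sec:lower}

Call a design \emph{split} if $\CC^n=V_1\oplus V_2$ for nonzero complex subspaces such that each $a_i$ is orthogonal to $V_1$ or to $V_2$. A design that does not span $\CC^n$ is split.

\begin{proposition}\label{prop:trap}
If a design is split or has a disconnected fiber, then the conclusion of Theorem~\ref{thm:ae}(b) holds.
\end{proposition}

The proof is in Appendix~\ref{app:trap}. It remains to show that a design which is not split and has connected fibers has at least $3n-2$ vectors. Discard any zero vectors, and identify $\CC^n$ with the $n$-dimensional space
\[
L=\{(a_i^*x)_{i\in[m]}:x\in\CC^n\}\subset\CC^m.
\]
The fibers become the level sets in $L$ of $u\mapsto|u|:=(|u_i|)_{i\in[m]}$. For $G\subset[m]$ put
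\[
L|_G=\{u|_G:u\in L\},\qquad \rk G=\dim_\CC L|_G,\qquad L^G=\{u\in L:\supp u\subset G\}.
\]
Given $u\in L$, a nonempty set $G\subset\supp u$ is \emph{rigid at $u$} if the real-linear map
\[
J_{G,u}:L|_G\to\RR^G,\qquad v\mapsto(\re\bar u_iv_i)_{i\in G},
\]
has kernel exactly $\ii\RR u|_G$. Equivalently, it has rank $2\rk G-1$. In words, the intensities in $G$ determine $u|_G$ up to phase, to first order. Singletons are rigid. The key step is that rigidity spreads when the fibers are connected.

\begin{proposition}\label{prop:spread}
Assume that all fibers are connected. Let $u\in L$ have support $C$. If $G\subset C$ is rigid at $u$ and $L^{C\setminus G}=\{0\}$, then $C$ is rigid at $u$.
\end{proposition}

The proof is in Appendix~\ref{app:spread}. Call a nonempty set $C\subset[m]$ \emph{irreducible} if it is the support of a vector of $L$ and has no partition into nonempty sets $C_1,C_2$ with $L^C=L^{C_1}\oplus L^{C_2}$. Rigidity of $C$ gives only $|C|\ge2\rk C-1$. The next result gains one more measurement for each further dimension of $L^C$.

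\begin{proposition}\label{prop:count}
Assume that all fibers are connected. Then every irreducible set $C$ is rigid at some vector with support $C$, and
\[
|C|\ge2\rk C+\dim_\CC L^C-2.
\]
\end{proposition}

The proof is in Appendix~\ref{app:count}. If the design is not split, then $[m]$ is irreducible, and Proposition~\ref{prop:count} gives $m\ge2n+n-2$. Together with Proposition~\ref{prop:trap}, this proves Theorem~\ref{thm:ae}(b).

\subsection{Designs for almost all and for most signals}\label{sec:upper}

\begin{proposition}\label{prop:star}
For the design \eqref{eq:star} and any $z$, every second-order critical point $x$ of $f_z$ has $f_z(x)=0$. If $z_1\ne0$, then $x\in\TT z$.
\end{proposition}

This is proved in Appendix~\ref{app:star} and gives Theorem~\ref{thm:ae}(a). The proof uses the tree structure of the design, which is also what makes complex semidefinite relaxations exact in \cite{SL}.

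\begin{proposition}\label{prop:2n}
There is a design of $2n$ vectors such that $f_z$ is benign for all $z$ in a neighborhood of some $z^\circ\ne0$.
\end{proposition}

The proof is in Appendix~\ref{app:2n}. To deduce Theorem~\ref{thm:most}, note that the set of $z$ with $f_z$ benign is invariant under nonzero complex scalings. It also contains $0$, since $f_0$ is homogeneous and positive away from $0$. Take an invertible $Q$ with $Qe_1=z^\circ$ and with $Qe_2,\dots,Qe_n$ small. Then $Qz/z_1$ lies in the given neighborhood whenever $|z_1|\ge\eta\|z\|>0$. The design $(Q^*a_i)$ has objective $x\mapsto f_{Qz}(Qx)$, which is therefore benign.

Conversely, by Proposition~\ref{prop:gd}, a recovered signal satisfies $\Phi^{-1}(\Phi(z))=\TT z$. For any design with $m\le2n-1$, the signals with this property form a null set \cite[Theorem 1.2]{Xu}. This proves Theorem~\ref{thm:most}.

\subsection{A design for all signals}\label{sec:all}

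The vectors \eqref{eq:window} nearly measure weighted sums along the antidiagonals of $xx^*$. Antidiagonal measurements were used for uniqueness in \cite{HMW} and for convex recovery in \cite{Kech}. Here the weights $W_{jk}=q^{(j-k)^2}$ make them a near isometry for a weighted distance. Define
\[
\rho(x,z)^2=\sum_j(|x_j|^2-|z_j|^2)^2+\sum_{j,k}W_{jk}^2|x_jz_k-x_kz_j|^2.
\]
Note that $\rho(x,z)=0$ only if $x\in\TT z$.

\begin{proposition}\label{prop:iso}
For the design of Theorem~\ref{thm:all} and all $x,z\in\CC^n$,
\[
(1-3q)\rho(x,z)\le\|\Phi(x)-\Phi(z)\|\le(1+3q)\rho(x,z).
\]
\end{proposition}

The proof is in Appendix~\ref{app:iso}. To test the Hessian, we cut $z$ into pieces at the coordinates where $x$ is large, and rotate each piece separately.

\begin{proposition}\label{prop:cut}
For the same design, let $x,z\in\CC^n$ and $\mu=\|\Phi(x)-\Phi(z)\|$. There are vectors $w^0,\dots,w^\tau,g$ and a Hermitian matrix $M$ such that
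\begin{gather}
zz^*-xx^*=\sum_bw^bw^{b*}+M+xg^*+gx^*,\label{eq:dec}\\
\sum_b\|\cA(xw^{b*}+w^bx^*)\|^2\le(1+32q)\mu^2,\qquad\|\cA(M)\|\le3q\mu.\label{eq:decb}
\end{gather}
\end{proposition}

The proof is in Appendix~\ref{app:cut}. Now let $x$ be second-order critical for $f$, with arbitrary $y$, and let $z\in\CC^n$. By \eqref{eq:der}, $Rx=0$ and $2w^*Rw\ge-\|\cA(xw^*+wx^*)\|^2$ for all $w$. Hence
\[
f(z)-f(x)=\mu^2+2\operatorname{tr}\big(R(zz^*-xx^*)\big)\ge\mu^2-(1+32q)\mu^2-6q\mu\sqrt{f(x)}.
\]
Since $\mu\le\sqrt{f(x)}+\sqrt{f(z)}$, we obtain $f(x)-f(z)\le38q\big(\sqrt{f(x)}+\sqrt{f(z)}\big)^2$, which gives \eqref{eq:approx}. If $y=\Phi(z)$, then $\Phi(x)=\Phi(z)$, so $x\in\TT z$ by Proposition~\ref{prop:iso}. With Proposition~\ref{prop:gd}, this proves Theorem~\ref{thm:all}.

\section{Conclusion and discussion}

With designed vectors, gradient descent needs $2n$ measurements for most signals, $3n-2$ for almost all signals, and between $4n-O(\log n)$ and $4n-4$ for all signals. Only in the middle case is there a gap of order $n$ above uniqueness.

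These results have limits. The lower bound concerns local search in $\CC^n$, and does not apply to special initializations, large steps or lifted formulations. The upper bounds do not concern Gaussian vectors and give no iteration count. The design of Theorem~\ref{thm:most} comes from a limiting argument, with no control on its conditioning. The design of Theorem~\ref{thm:all} is badly conditioned for signals with long gaps: by Proposition~\ref{prop:iso}, the intensities of $e_1+e_n$ and $e_1-e_n$ are within $3q^{(n-1)^2}$ of each other. Thus \eqref{eq:approx} controls the fit to noisy data much better than it controls the signal.

The exact minimum for all signals is not settled here for general $n$. In $\CC^4$, uniqueness needs exactly $11$ vectors \cite{Vinzant,HK}, while our design has $12$.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
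\bibitem{ABFM} B. Alexeev, A. S. Bandeira, M. Fickus, D. G. Mixon. Phase retrieval with polarization. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{BCE} R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem{BH} B. G. Bodmann, N. Hammen. Stable phase retrieval with low-redundancy frames. \emph{Adv. Comput. Math.} 41, 2015.
\bibitem{Brylawski} T. Brylawski. A combinatorial model for series-parallel networks. \emph{Trans. Amer. Math. Soc.} 154, 1971.
\bibitem{CHLW} J.-F. Cai, M. Huang, D. Li, Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. \emph{Inverse Problems} 39, 2023.
\bibitem{CJWX} J.-F. Cai, Z. Jin, T. Wu, R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.
\bibitem{CEHV} A. Conca, D. Edidin, M. Hering, C. Vinzant. An algebraic characterization of injectivity in phase retrieval. \emph{Appl. Comput. Harmon. Anal.} 38, 2015.
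\bibitem{Finkelstein} J. Finkelstein. Pure-state informationally complete and ``really'' complete measurements. \emph{Phys. Rev. A} 70, 2004.
\bibitem{FJL} T. Fougereux, C. Josz, X. Li. Global convergence of gradient descent for phase retrieval. arXiv:2410.09990, 2024.
\bibitem{GSWX} B. Gao, Q. Sun, Y. Wang, Z. Xu. Phase retrieval from the magnitudes of affine linear measurements. \emph{Adv. Appl. Math.} 93, 2018.
\bibitem{HMW} T. Heinosaari, L. Mazzarella, M. M. Wolf. Quantum tomography under prior information. \emph{Commun. Math. Phys.} 318, 2013.
\bibitem{HK} M. Huang, J. Kim. Phase retrieval in $\CC^4$ requires exactly eleven measurements. arXiv:2607.27719, 2026.
\bibitem{Josz} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.} 202, 2023.
\bibitem{Kech} M. Kech. Explicit frames for deterministic phase retrieval via PhaseLift. arXiv:1508.00522, 2015.
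\bibitem{KE} F. J. Kir\'aly, M. Ehler. The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold. arXiv:1402.4053, 2014.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{McRae} A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.
\bibitem{Shechtman} Y. Shechtman, Y. C. Eldar, O. Cohen, H. N. Chapman, J. Miao, M. Segev. Phase retrieval with application to optical imaging. \emph{IEEE Signal Process. Mag.} 32, 2015.
\bibitem{SL} S. Sojoudi, J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. \emph{SIAM J. Optim.} 24, 2014.
\bibitem{SQW} J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.} 18, 2018.
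\bibitem{Vinzant} C. Vinzant. A small frame and a certificate of its injectivity. \emph{Proc. SampTA}, 2015.
\bibitem{Xu} Z. Xu. The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:gd}}\label{app:gd}

Write $f=f_z$. For $x^k$ in a given compact set and $\bar\alpha$ small enough,
\begin{equation}\label{eq:descent}
f(x^k)-f(x^{k+1})\ge\tfrac12\alpha_k\|\nabla f(x^k)\|^2.
\end{equation}

\emph{Capture by a local minimizer.} Let $x^\circ$ be a local minimizer and $\tilde f=f-f(x^\circ)$. On a neighborhood of $x^\circ$ we have $\tilde f\ge0$ and the \L ojasiewicz inequality $\|\nabla f\|\ge c\tilde f^{1-\theta}$, with $c>0$ and $0<\theta<1$. Let $B$ be a closed ball around $x^\circ$, so small that a step from $B$ of size at most $\bar\alpha$ stays in this neighborhood. If $x^k\in B$ and \eqref{eq:descent} holds, concavity of $t^\theta$ gives
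\[
\|x^{k+1}-x^k\|\le\frac2{c\theta}\big(\tilde f(x^k)^\theta-\tilde f(x^{k+1})^\theta\big).
\]
Summing shows that once an iterate is close enough to $x^\circ$, the later iterates stay in $B$ and converge. If $x^\circ$ is spurious, take $B$ disjoint from $\TT z$. Then an open set of initial points fails for all small step sizes, which proves the second assertion.

\emph{Convergence.} Let $f$ be benign. The $a_i$ span $\CC^n$, since otherwise the zero set of $f$ would be unbounded. So $f$ is coercive, and by \L ojasiewicz's theorem each gradient flow trajectory $x(t)$ converges to a critical point.

For a $C^1$ map with everywhere invertible differential, only a null set of orbits converges to fixed points where the differential has an eigenvalue of modulus greater than $1$ \cite[Theorem 2]{Lee}. Apply this to the time-one map of the flow, whose differential at a critical point is $\exp(-\nabla^2f)$. For almost every $x^0$ the limit of $x(t)$ is second-order critical, so $f(x(t))\to0$.

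Fix such an $x^0$. A polynomial has finitely many critical values, so there is $\delta>0$ below all positive critical values of $f$. Choose $T$ with $f(x(T))<\delta$. For small $\bar\alpha$, the iterates stay in the compact set $\{f\le f(x^0)\}$ and satisfy \eqref{eq:descent}. By the error bound for Euler's method, the first iterate with $\alpha_0+\dots+\alpha_{k-1}\ge T$ is within $O(\bar\alpha)$ of $x(T)$. So $f(x^k)<\delta$ if $\bar\alpha$ is small enough.

Since $\sum\alpha_k\|\nabla f(x^k)\|^2<\infty$ and $\sum\alpha_k=\infty$, a subsequence converges to a critical point. Its value is below $\delta$, hence zero. By capture, the whole sequence converges to this point, which lies in $\TT z$. \qed

\subsection{Proof of the lower bound}

\subsubsection{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

Suppose the design is split, and let $z=v_1+v_2$ with $v_1\in V_1$ and $v_2\in V_2$ both nonzero. Then $v_1-v_2\notin\TT z$ has the same intensities as $z$, so it is a spurious minimizer.

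Otherwise the $a_i$ span, and the fibers are compact. Let $\Phi^{-1}(y)=F_1\cup F_2$, with $F_1,F_2$ nonempty compact sets at distance $2\delta>0$. Both are invariant under $\TT$, because orbits are connected. On the compact set $\Sigma=\{x:\operatorname{dist}(x,F_2)=\delta\}$, the function $\ell(\Phi(\cdot),y)$ has a positive minimum, while it vanishes on $F_2$.

By continuity, for all $z$ near a given point of $F_1$, the function $\ell(\Phi(\cdot),\Phi(z))$ is larger everywhere on $\Sigma$ than anywhere on $F_2$, and $\operatorname{dist}(\TT z,F_2)>\delta$. Its minimum over $\{x:\operatorname{dist}(x,F_2)\le\delta\}$ is then attained at an interior point, which is a spurious local minimizer. \qed

\subsubsection{Proof of Proposition~\ref{prop:spread}}\label{app:spread}

Let $K=\{w\in L:w|_G=0\}$, a complex subspace. Since $L^{C\setminus G}=\{0\}$,
\begin{equation}\label{eq:inj}
\text{a vector of $K$ that vanishes outside $C$ is zero.}
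\end{equation}

\emph{Step 1: for every $w^\circ\in K$, the set $\{w\in K:|u+w|=|u+w^\circ|\}$ is connected.}
By rigidity, $v\mapsto(|v_i|^2)_{i\in G}$ is locally injective on a slice of $L|_G$ through $u|_G$ transversal to the orbit $\TT u|_G$. So this orbit is open and closed in $\{v\in L|_G:|v_i|=|u_i|\text{ for }i\in G\}$.

The fiber $F\subset L$ through $u+w^\circ$ is connected, so its restriction to $G$ lies in this orbit. Thus each $v\in F$ satisfies $v|_G=c(v)u|_G$ for a continuous function $c:F\to\TT$. The continuous map $v\mapsto v/c(v)-u$ sends $F$ onto the set in question.

\emph{Step 2: a kernel vector of minimal support.}
Suppose that $C$ is not rigid at $u$. Consider the real subspace
\[
V=\{w\in K:\re\bar u_iw_i=0\text{ for all }i\}.
\]
Some $v\in L$ has $v|_C\in\ker J_{C,u}\setminus\ii\RR u|_C$. As $G$ is rigid, we can subtract an element of $\ii\RR u$ to get $v\in V$ with $v|_C\ne0$. Among such $v$, choose one for which $S=\supp v\setminus C$ is minimal. By \eqref{eq:inj}, $S\ne\emptyset$. Let $V_S=V\cap L^{C\cup S}$.

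Every nonzero $w\in V_S$ has $w|_C\ne0$. Otherwise $w$ is supported in $S$, so $v-cw\in V$ for every $c\in\CC$, and a suitable $c$ contradicts the minimality of $S$. By minimality again, every nonzero $w\in V_S$ has $w_i\ne0$ for all $i\in S$. Hence
\begin{equation}\label{eq:coord}
w\mapsto w_i\text{ is injective on }V_S\text{ for each }i\in S,
\end{equation}
and $V_S$ has real dimension $1$ or $2$.

\emph{Step 3: rescaling the fibers near $u$.}
Let $\lambda=1+\ii$. For $\varepsilon>0$ let
\[
\Gamma_\varepsilon=\{w\in K:|u+\varepsilon w|=|u+\varepsilon\lambda v|\}.
\]
This set is connected by Step 1. Its equations read
\[
2\re\bar u_i(w_i-\lambda v_i)=\varepsilon\big(|\lambda v_i|^2-|w_i|^2\big),\qquad i\in[m].
\]
So it contains the two distinct points $\lambda v$ and $-\bar\lambda v=\lambda v-2v$. For $i\notin C$ the equations say $|w_i|=|\lambda v_i|$. By \eqref{eq:inj}, the sets $\Gamma_\varepsilon$ are therefore uniformly bounded. All their limit points as $\varepsilon\to0$ belong to
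\[
\Gamma_0=\{w\in\lambda v+V_S:|w_i|=|\lambda v_i|\text{ for all }i\in S\}.
\]
If $\Gamma_0$ were finite, then for small $\varepsilon$ the set $\Gamma_\varepsilon$ would lie in a union of disjoint open balls around the points of $\Gamma_0$, and would meet two of them. This contradicts connectedness, so $\Gamma_0$ is infinite.

\emph{Step 4: conclusion.}
A line meets a circle in at most two points, so \eqref{eq:coord} rules out $\dim_\RR V_S=1$. Thus, for each $i\in S$, the map $w\mapsto w_i$ is a real affine bijection from the plane $\lambda v+V_S$ onto $\CC$. The equation $|w_i|=|\lambda v_i|$ defines an ellipse in this plane, centered at the point where $w_i=0$.

These ellipses have infinitely many common points, so they coincide. Their common center vanishes on $S$, hence everywhere outside $C$, and is zero by \eqref{eq:inj}. Therefore $\lambda v\in V$, and $\ii v=\lambda v-v\in V$. But $v,\ii v\in V$ means that $\bar u_iv_i=0$ for all $i$, contrary to $v|_C\ne0$. \qed

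\subsubsection{Proof of Proposition~\ref{prop:count}}\label{app:count}

A finite family of nonzero vectors is \emph{indecomposable} if it cannot be partitioned into two nonempty subfamilies whose spans intersect trivially. Two indecomposable families with a common member have an indecomposable union. In a family of pairwise nonproportional vectors, call a member $\phi$ \emph{separating} if the other members form a decomposable family modulo $\phi$. The following lemma reflects the decomposition of matroids into parallel connections \cite{Brylawski}.

\begin{lemma}\label{lem:sep}
An indecomposable family of pairwise nonproportional vectors, spanning a space of dimension $d\ge2$, has at most $d-2$ separating members.
\end{lemma}

\begin{proof}
We use induction on $d$. Suppose $\phi$ is separating. Then the family is $E_1\cup E_2$, where $E_1\cap E_2=\{\phi\}$ and the spans $X_1,X_2$ satisfy $X_1\cap X_2=\CC\phi$. Their dimensions satisfy $d_1,d_2\ge2$ and $d_1+d_2=d+1$. In particular this cannot happen for $d=2$.

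Each $E_t$ is indecomposable. Indeed, in a decomposition of $E_t$, the part not containing $\phi$ would split off from the whole family, because $X_1\cap X_2=\CC\phi$.

Let $\psi\in E_1\setminus\{\phi\}$ be nonseparating in $E_1$. Modulo $\psi$, the family $E_1\setminus\{\psi\}$ is indecomposable. So is $E_2$, since $\psi\notin X_2$. They share $\phi$, so $\psi$ is nonseparating in the whole family. The same holds with $E_1$ and $E_2$ exchanged. Hence there are at most $1+(d_1-2)+(d_2-2)=d-2$ separating members.
\end{proof}

We prove the proposition by induction on $d=\dim_\CC L^C$. If $d=1$, let $u$ span $L^C$ and let $G\subset C$ be a singleton. Then $L^{C\setminus G}=\{0\}$, so $C$ is rigid at $u$ by Proposition~\ref{prop:spread}, and $|C|\ge2\rk C-1$.

Let $d\ge2$. The coordinates indexed by $C$ are nonzero linear forms on $L^C$ that span its dual. Irreducibility of $C$ says that they form an indecomposable family. Partition $C$ into classes of proportional forms. For each class $P$, the space $L^{C\setminus P}$ is a hyperplane of $L^C$, and its generic element has support $C\setminus P$. The set $C\setminus P$ is irreducible exactly when $P$ is nonseparating. There are at least $d$ classes, and by Lemma~\ref{lem:sep} at most $d-2$ are separating.

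\emph{Rigidity.} For each nonseparating $P$, the induction hypothesis says that $C\setminus P$ is rigid at some point of $L^C$. Rigidity is guaranteed by the nonvanishing of a minor, which is a real polynomial on $L^C$. So we can choose $u\in L^C$ with support $C$ at which all these sets are rigid. For every class $P$ we have $L^P=\{0\}$, since otherwise $L^C=L^P\oplus L^{C\setminus P}$. By Proposition~\ref{prop:spread}, $C$ is rigid at $u$.

\emph{Counting.} Write $J=J_{C,u}$, and regard $L^C$ as a subspace of $L|_C$. For a nonseparating $P$ let
\[
K_P=\{v\in L|_C:v|_{C\setminus P}=0\},\qquad\text{so that}\qquad\dim_\CC K_P=\rk C-\rk(C\setminus P).
\]
Since $\ker J=\ii\RR u$, the map $J$ sends $K_P$ injectively into $\RR^P$. If it is not onto for some such $P$, then $|P|\ge2\dim_\CC K_P+1$. Adding the induction hypothesis $|C\setminus P|\ge2\rk(C\setminus P)+d-3$ gives the claim.

Suppose instead that $J(K_P)=\RR^P$ for every nonseparating $P$. For $\xi\in L^C$, the ratio $\xi_i/u_i$ is constant on each class. Requiring $J\xi$ to vanish on the separating classes therefore imposes at most $d-2$ real conditions on a space of real dimension $2d$. Choose a solution $\xi\notin\ii\RR u$.

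For each nonseparating $P$, choose $v_P\in K_P$ with $Jv_P=J\xi$ on $P$. Then $\xi-\sum_Pv_P\in\ker J$, so it equals $\ii\theta u$ for some real $\theta$. On $P$ we get $v_P=\xi-\ii\theta u=c_Pu$ for a constant $c_P\in\CC$. If $c_P\ne0$, then $\ii v_P/c_P$ is a nonzero element of $K_P\cap\ker J$, which is impossible. So every $v_P$ is zero and $\xi=\ii\theta u$, a contradiction. \qed

\subsection{Proof of the upper bounds}

We will use the following identity for $2\times2$ minors. If $M=xw^*+wx^*$ or $M=xx^*-ww^*$, then
\begin{equation}\label{eq:minor}
M_{jk}M_{j'k'}-M_{jk'}M_{j'k}=-(x_jw_{j'}-x_{j'}w_j)\overline{(x_kw_{k'}-x_{k'}w_k)}.
\end{equation}
It holds because $M=[x\ w]\,Z\,[x\ w]^*$ for a $2\times2$ matrix $Z$ of determinant $-1$. In particular, $|M_{jk}|^2-M_{jj}M_{kk}=|x_jw_k-x_kw_j|^2$.

\subsubsection{Proof of Proposition~\ref{prop:star}}\label{app:star}

For Hermitian $M$, summing over the cube roots of unity gives
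\begin{align}
\|\cA(M)\|^2&=\sum_{j\ge2}\big[9M_{11}^2+3(M_{11}+M_{jj})^2+6|M_{1j}|^2\big]\label{eq:star1}\\
&=\sum_{j\ge2}\big[3(2M_{11}+M_{jj})^2+6(|M_{1j}|^2-M_{11}M_{jj})\big].\label{eq:star2}
\end{align}
Let $x$ be second-order critical for $f=f_z$, and put $E_0(w)=6\sum_{j\ge2}|x_1w_j-x_jw_1|^2$. By \eqref{eq:minor} and \eqref{eq:star2}, $f(x)\ge E_0(z)$. By the same identities and \eqref{eq:der},
\begin{equation}\label{eq:test}
E_0(w)+2w^*Rw\ge0\qquad\text{whenever }\re\bar x_jw_j=0\text{ for all }j.
\end{equation}
Since $Rx=0$, we have $f(x)=\operatorname{tr}(R(xx^*-zz^*))=-z^*Rz$. It suffices to show that $E_0(z)+2z^*Rz\ge0$, for then $f(x)-2f(x)\ge0$. Note that $R_{jk}=0$ for distinct $j,k\ge2$.

Suppose $x_1\ne0$. Let $v=z-(z_1/x_1)x$, so $v_1=0$. For $j\ge2$ let $w^j=c_jv_je_j$, with $c_j\in\TT$ chosen so that $\re\bar x_jc_jv_j=0$. Then $\sum_jE_0(w^j)=E_0(z)$ and $\sum_jw^{j*}Rw^j=v^*Rv=z^*Rz$. Summing \eqref{eq:test} over the $w^j$ gives the claim.

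Suppose $x_1=0$. If $x_j\ne0$, then $Rx=0$ gives $R_{jj}=0$. Apply \eqref{eq:test} to $w=ce_1+\ii tx_je_j$, with $c\in\CC$ and $t\in\RR$. The left side is affine in $t$ with slope $4\re(\ii\bar cR_{1j}x_j)$, so $R_{1j}=0$. Thus column $j$ of $R$ is zero for every $j\in\supp x$. Let $w$ be $z$ with these coordinates set to zero. Then $E_0(w)=E_0(z)$ and $w^*Rw=z^*Rz$, and \eqref{eq:test} gives the claim.

So $f(x)=0$. By \eqref{eq:star1}, $x_1\bar x_j=z_1\bar z_j$ for all $j$, which forces $x\in\TT z$ if $z_1\ne0$. \qed

\subsubsection{Proof of Proposition~\ref{prop:2n}}\label{app:2n}

Say that a design is \emph{good at $z$} if $f_z$ is benign and the differential $d\Phi_z$ has rank $2n-1$. We use two observations. First, a critical point $x$ of $f$ satisfies $\|\Phi(x)\|^2=\langle\Phi(x),y\rangle$, so
\begin{equation}\label{eq:bdd}
\|\Phi(x)\|\le\|y\|.
\end{equation}
Second, suppose $d\Phi_z$ has rank $2n-1$, so that its kernel is $\ii\RR z$. For $z'$ near $z$ and small $h\ne0$ with $z'^*h\in\RR$,
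\begin{equation}\label{eq:local}
\langle\nabla f_{z'}(z'+h),h\rangle=2\|d\Phi_{z'}h\|^2+O(\|h\|^3)>0.
\end{equation}
Every point near $\TT z'$ but not on it has the form $z'+h$ after a rotation.

\emph{Goodness is an open condition.} Suppose a design is good at $z$, that $z^k\to z$, and that $x^k\notin\TT z^k$ is second-order critical for $f_{z^k}$. By \eqref{eq:bdd}, a subsequence converges. Its limit is second-order critical for $f_z$, so it lies in $\TT z$. This contradicts \eqref{eq:local}. The rank condition is open as well.

\emph{Induction on $n$.} We construct $2n$ nonzero vectors that are good at some point. For $n=1$ take $a_1=a_2=z=1$.

Let $2n-2$ nonzero vectors in $\CC^{n-1}$ be good at $z'$. By openness we may assume that $a_i^*z'\ne0$ for all $i$. Replace $a_1$ by two copies of $2^{-1/4}a_1$, which does not change the objective. Append a last coordinate $b_i$ to each of these $2n-1$ vectors, and put $z=(z',0)$.

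The differential at $z$ has rank $2n-3$ on $\CC^{n-1}\times\{0\}$. It sends $(0,s)$ to $\big(2\re(\overline{b_i\,a_i^*z'}\,s)\big)_i$. By choosing the $b_i$, the images of $s=1$ and $s=\ii$ can be any two vectors of $\RR^{2n-1}$. Choose them so that the total rank is $2n-1$. Let $F(x',s)$ be the objective of these $2n-1$ vectors for the signal $z$.

Now add the vector $e_n/\varepsilon$. The new objective is $F(x',s)+|s/\varepsilon|^4$, and we claim that it is benign for small $\varepsilon$. If not, it has second-order critical points $(x'_\varepsilon,s_\varepsilon)\notin\TT z$ along a sequence $\varepsilon\to0$. Put $t_\varepsilon=s_\varepsilon/\varepsilon$. The points $(x'_\varepsilon,t_\varepsilon)$ are bounded by \eqref{eq:bdd}, and are second-order critical for $F(x',\varepsilon t)+|t|^4$. Any limit point is second-order critical for $F(x',0)+|t|^4$, so its first component lies in $\TT z'$.

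Hence, after a rotation, $(x'_\varepsilon,s_\varepsilon)=z+h$ with $h\ne0$, $h\to0$ and $z^*h\in\RR$. The derivative of the new objective at this point in the direction $h$ is
\[
\langle\nabla F(z+h),h\rangle+4|s_\varepsilon/\varepsilon|^4.
\]
This is positive by \eqref{eq:local}, a contradiction. \qed

\subsubsection{Proof of Proposition~\ref{prop:iso}}\label{app:iso}

For a matrix $M$ put $\nu_l(M)=\sum_{j+k=l}W_{jk}|M_{jk}|$, and define the norm $\|M\|_\nu=(\sum_l\nu_l(M)^2)^{1/2}$. We have
\[
|(a_{l,\sigma})_j(a_{l,\sigma})_k|=2^{-1/2}W_{jk}\,q^{(j+k-l)^2}.
\]
For Hermitian $M$, define $\cB(M)$ like $\cA(M)$, but keep only the terms with $j+k=l$ in $a_{l,\sigma}^*Ma_{l,\sigma}$. Let $d_l=M_{l/2,l/2}$ for even $l$, let $d_l=0$ for odd $l$, and let $s_l=\sum_{j<k,\,j+k=l}W_{jk}M_{jk}$. Then $\cB(M)_{l,\sigma}=2^{-1/2}\big(d_l+2\re(e^{\ii\sigma\pi/4}s_l)\big)$. Including $e_1$ and $e_n$, and using Young's convolution inequality for the discarded terms, we get
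\begin{equation}\label{eq:B}
\|\cB(M)\|^2=\sum_{l=2}^{2n}|d_l+\sqrt2s_l|^2\le\|M\|_\nu^2,\qquad\|\cA(M)-\cB(M)\|\le2.01q\|M\|_\nu.
\end{equation}

Now take $M=xx^*-zz^*$, and put
\[
\rho=\rho(x,z),\qquad\Delta_j=M_{jj},\qquad Y_{jk}=W_{jk}|M_{jk}|,\qquad p_{jk}=W_{jk}|x_jz_k-x_kz_j|.
\]
By \eqref{eq:minor}, $\|Y\|_F^2=\rho^2+\sum_{j\ne k}W_{jk}^2\Delta_j\Delta_k$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\sum_{t\ge1}q^{2t^2}\le1.01q^2$, this gives $\big|\|Y\|_F^2-\rho^2\big|\le2.02q^2\rho^2$.

The cross terms on the antidiagonals are controlled by
\[
\chi=\sum_{s\ge1}\sum_{j\le k}Y_{jk}Y_{j-s,k+s},
\]
where terms with an index out of range are omitted. For $j\le k$ and $t=k-j$, we have $W_{jk}W_{j-s,k+s}=q^{2s^2}q^{2(t+s)^2}$. So \eqref{eq:minor} gives
\[
Y_{jk}Y_{j-s,k+s}\le q^{2s^2}Y_{j-s,k}Y_{j,k+s}+q^{2(t+s)^2}p_{j-s,j}\,p_{k,k+s}.
\]
All entries on the right lie strictly above the diagonal. Apply Cauchy--Schwarz to the first term for fixed $s$, and to the second for fixed $s$ and $t$. This yields
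\[
\chi\le1.01q^2\cdot\tfrac12\big(\|Y\|_F^2+\rho^2\big)\le1.1q^2\rho^2.
\]
Expanding the squares gives $\big|\|\cB(M)\|^2-\|Y\|_F^2\big|\le4\chi$ and $\|M\|_\nu^2\le2\|Y\|_F^2+8\chi$. Hence $\big|\|\cB(M)\|-\rho\big|\le7q^2\rho$ and $\|M\|_\nu\le1.42\rho$. By \eqref{eq:B} and $q\le1/100$,
\[
\big|\|\cA(M)\|-\rho\big|\le(7q^2+2.86q)\rho\le3q\rho.\tag*{\qed}
\]

\subsubsection{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

Keep the notation above. Put $\rho_j=(\Delta_j^2+\sum_kp_{jk}^2)^{1/2}$, so that $\sum_j\rho_j^2=\rho^2$. Let
\[
E(w)=\sum_{j,k}W_{jk}^2|x_jw_k-x_kw_j|^2=w^*Dw.
\]
The Hermitian matrix $D$ satisfies $Dx=0$, and $|D_{jk}|=2W_{jk}^2|x_jx_k|$ for $j\ne k$. Also $E(z)\le\rho^2$. Proposition~\ref{prop:iso}, applied to $x+w$ and $x-w$, gives
\begin{equation}\label{eq:tan}
\|\cA(xw^*+wx^*)\|^2\le(1+3q)^2\Big(4\sum_j(\re\bar x_jw_j)^2+E(w)\Big).
\end{equation}

\emph{Step 1: the decomposition.} Let
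\[
U=\{j:|x_j|\ge qW_{jk}|x_k|\text{ for all }k\},\qquad\{h_1<\dots<h_\tau\}=\{h\in U:|x_h|^2>q\rho_h\}.
\]
If $\tau=0$, take $w^0=z$, $M=0$ and $g=-x/2$. Otherwise let $\zeta_b=z_{h_b}/x_{h_b}$. Since $|\Delta_h|\le\rho_h$, we have $|\zeta_b|^2\le1+1/q$. Write $z-\zeta_bx=u^b+v^b$, with $u^b$ supported on $\{j<h_b\}$ and $v^b$ on $\{j>h_b\}$. With $u^0=v^{\tau+1}=0$, define
\[
w^0=u^1,\qquad w^b=v^b-v^{b+1}\ \ (1\le b\le\tau),\qquad N=\sum_{b=1}^\tau(u^b-u^{b-1})v^{b*},\qquad M=N+N^*.
\]
We have $\sum_bw^b=z-\zeta_1x$ and $\sum_{c>b}w^c=v^{b+1}$. Moreover $w^b=u^{b+1}-u^b+(\zeta_{b+1}-\zeta_b)x$ for $1\le b<\tau$. Expanding $(z-\zeta_1x)(z-\zeta_1x)^*$ therefore gives \eqref{eq:dec}, with
\[
g=\bar\zeta_1z-\tfrac12(1+|\zeta_1|^2)x+\sum_{b=1}^{\tau-1}\overline{(\zeta_{b+1}-\zeta_b)}\,v^{b+1}.
\]

Put $h_0=0$, $h_{\tau+1}=n+1$ and $I_b=\{j:h_b<j<h_{b+1}\}$. To the left of $I_b$, the vector $w^b$ vanishes. To the right of $I_b$, it is a constant multiple of $x$. Multiply $w^b$ by an element of $\TT$ that makes this constant purely imaginary. This preserves \eqref{eq:dec}, and now
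\begin{equation}\label{eq:w}
\re\bar x_jw^b_j=0\quad(j\notin I_b),\qquad|w^b_j|\le|z_j|+\sqrt{1+1/q}\,|x_j|\quad(j\in I_b).
\end{equation}

\emph{Step 2: $M$ is small.} Let $1\le c\le b$ with $b-c\in\{0,1\}$, and let $j=h_c-s$ and $k=h_b+t$ with $s,t\ge1$. Then
\[
W_{jk}\le\kappa\,W_{jh_c}W_{h_bk},\qquad\text{where }\kappa=q^{2st+5(b-c)}.
\]
We have $W_{jh_c}|u^c_j|=p_{jh_c}/|x_{h_c}|\le\rho_{h_c}/|x_{h_c}|$, and likewise for $v^b_k$. Using $|x_h|^2>q\rho_h$ for the first inequality below, and $h\in U$ for the second,
\[
W_{jk}|u^c_jv^b_k|\le\frac\kappa q\sqrt{\rho_{h_c}\rho_{h_b}},\qquad W_{jk}^2|x_jx_k||u^c_jv^b_k|\le\frac{\kappa^2}{q^2}\,\rho_{h_c}\rho_{h_b}.
\]
For fixed $s$, $t$ and $b-c$, different values of $b$ give different values of $j+k$, and $\sum_b\rho_{h_c}\rho_{h_b}\le\rho^2$. Summing over $s$, $t$ and $b-c$ gives $\sum\kappa\le1.01q^2$ and $\sum\kappa^2\le1.01q^4$. Hence $\|N\|_\nu\le1.01q\rho$ and $|\operatorname{tr}(DM)|\le5q^2\rho^2$.

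By \eqref{eq:B} and Proposition~\ref{prop:iso}, $\|\cA(M)\|\le2.1q\rho\le3q\mu$. This is the second bound in \eqref{eq:decb}. Taking the trace of \eqref{eq:dec} against $D$ gives
\begin{equation}\label{eq:E}
\sum_bE(w^b)=E(z)-\operatorname{tr}(DM)\le(1+5q^2)\rho^2.
\end{equation}

\emph{Step 3: the diagonal terms.} Let $\Lambda=\sum_b\sum_j(\re\bar x_jw_j^b)^2$. If $j\in U\cap I_b$, then $|x_j|^2\le q\rho_j$ and $|z_j|^2\le(1+q)\rho_j$. So \eqref{eq:w} gives $|x_jw^b_j|^2\le4q(1+q)\rho_j^2$. The $I_b$ are disjoint, so the indices in $U$ contribute at most $4q(1+q)\rho^2$ to $\Lambda$.

If $j\notin U$, choose $k\ne j$ with $|x_j|<qW_{jk}|x_k|$. For any $w$,
\[
\bar x_jw_j=\frac{\bar x_j}{x_k}(x_kw_j-x_jw_k)+\frac{|x_j|^2}{|x_k|^2}\,\bar x_kw_k,
\]
and therefore
\[
(\re\bar x_jw_j)^2\le2q^2W_{jk}^2|x_kw_j-x_jw_k|^2+2q^4W_{jk}^4(\re\bar x_kw_k)^2.
\]
Sum this over $j\notin U$ and $w=w^0,\dots,w^\tau$. Using \eqref{eq:E} and $\sum_{j\ne k}W_{jk}^4\le\frac12$ for each $k$, we get
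\[
\Lambda\le4q(1+q)\rho^2+2q^2(1+5q^2)\rho^2+q^4\Lambda,
\]
so $\Lambda\le4.1q\rho^2$.

\emph{Step 4: conclusion.} By \eqref{eq:tan}, \eqref{eq:E} and Proposition~\ref{prop:iso},
\[
\sum_b\|\cA(xw^{b*}+w^bx^*)\|^2\le\frac{(1+3q)^2(1+17q)}{(1-3q)^2}\,\mu^2\le(1+32q)\mu^2.
\]
The last inequality holds because the fraction is convex in $q$, equals $1$ at $q=0$, and is less than $1.32$ at $q=1/100$. \qed

\end{document}
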